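\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Inj}{\mathbf{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cmin}{C_{\min}}
\newcommand{\cm}{\underline{c}}
\newcommand{\Conv}{\mathrm{Conv}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\epsilon}

\title{Convolutional message passing for optimal power flow on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal power flow (OPF) is NP-hard even on trees. For trees with $n$ lines, degree at most three, bounded data and piecewise-linear costs, Dvijotham, Chertkov, Van Hentenryck, Vuffray and Misra compute a point that violates each constraint by $O(\eps)$ and costs no more than the optimum. Their algorithm solves $O(n\eps^{-5})$ convex subproblems. We give a discretization in which every bus becomes a family of $(\min,+)$-convolutions. Under the same assumptions, it achieves violation $\eps$ and relative cost error $\delta$ in deterministic time $\Ot(n\min\{D\eps^{-3}\delta^{-1},\eps^{-4}\delta^{-1/2}\})$, where $D$ is the depth of the tree. Under the Strong Exponential Time Hypothesis, no algorithm polynomial in $n$ can lower the exponent $3$, even with zero costs. If the costs are convex, with injection sets that may still be discrete, we obtain the original guarantee, with no cost error, in time $\Ot(n\min\{\eps^{-9/2},D\eps^{-4}\})$. If only the substation has a cost, time $\Ot(n\eps^{-3})$ suffices. For arbitrary costs and no cost error, our gain without precomputation is small: the expected time is $O(n\eps^{-4.998})$.
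\end{abstract}

\section{Introduction}

A distribution feeder may serve many controllable devices, and some of them can only be switched on or off. The operator has to choose their set points so that voltages and flows stay within limits. This is the optimal power flow (OPF) problem:
\begin{align*}
\text{minimize } & \text{the total cost of the injections}\\
\text{subject to } & \text{the AC power flow equations, device constraints and network limits.}
\end{align*}
The problem is strongly NP-hard on general networks \cite{BV}. It remains NP-hard on trees \cite{LGV}, the usual topology of a feeder. Convex relaxations are exact on trees under additional conditions \cite{GLTL}. Under conditions of that kind there is also an approximation scheme for discrete demands, but a fully polynomial scheme with exact feasibility would imply $\mathrm{P}=\mathrm{NP}$ \cite{KCE}.

Dvijotham et al.\ \cite{DCVVM} avoid such conditions by allowing small violations. They run dynamic programming on a tree-structured graphical model whose variables are intervals of voltage, active power and reactive power. Their main result, \cite[Theorem 2]{DCVVM}, concerns trees of degree at most three with bounded data and piecewise-linear costs. With $O(n\eps^{-5})$ calls to a convex subroutine, it finds a point that satisfies each constraint up to $O(\eps)$ and is \emph{super-optimal}, meaning that its cost is at most the true optimum $\OPT$. A message in that algorithm has only $O(\eps^{-3})$ entries. The other two powers of $1/\eps$ are spent on combining messages.

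In this paper we study how much of this work is necessary. All our upper bounds use the degree, boundedness and piecewise-linearity assumptions just mentioned. Table~\ref{tab} lists them. The main points are the following.
\begin{itemize}
\item For arbitrary costs and a fixed relative cost error, the exponent falls from $5$ to $4$ with nearly linear dependence on $n$. It falls to $3$ at the price of a factor equal to the depth (Theorem~\ref{thm:approx}).
\item For convex costs, the conclusion of \cite[Theorem 2]{DCVVM} holds with exponent $9/2$, or with exponent $4$ and the depth factor. The injection sets need not be convex, so on/off loads are covered. For several classes of costs with finite resolution, super-optimality holds with exponent $3$ (Theorem~\ref{thm:super}).
\item Under the Strong Exponential Time Hypothesis (SETH), the exponent $3$ is optimal among algorithms polynomial in $n$ (Theorem~\ref{thm:lower}).
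\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Costs & Cost of the output & Time & Reference\\ \hline
arbitrary & $\le\OPT$ & $n\eps^{-5}$ & \cite{DCVVM}\\ \hline
arbitrary & relative error $\delta$ & $\min\{n\eps^{-4}\delta^{-1/2},\,nD\eps^{-3}\delta^{-1}\}$ & Thm.~\ref{thm:approx}\\
convex & $\le\OPT$ & $\min\{n\eps^{-9/2},\,nD\eps^{-4}\}$ & Thm.~\ref{thm:super}(a)\\
bounded integer charges & $\le\OPT$ & $\min\{n\eps^{-4},\,n^2\eps^{-3}\}$ & Thm.~\ref{thm:super}(b)\\
at the substation only & $\le\OPT$ & $n\eps^{-3}$ & Thm.~\ref{thm:super}(b)\\
arbitrary & $\le\OPT$ & $n\eps^{-4.998}$ (expected) & Thm.~\ref{thm:super}(c)\\ \hline
\end{tabular}
\caption{Running times up to logarithmic factors; $D$ is the depth. In the convex row, an injection may lie up to $\eps$ outside a nonconvex injection set, as the statement in \cite{DCVVM} permits. Our other rows satisfy the injection constraints exactly.}\label{tab}
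\end{table}

We fall short in one case. If costs are arbitrary and no cost error is allowed, we reach only the exponent $4.998$, and that saving comes from the recent algorithm of Alman and Vassilevska Williams \cite{AVW}. In this case we reach the exponent $3$ only after an instance-independent precomputation, for which we have no polynomial bound.

The other closely related approach is that of Bienstock and Mu\~noz \cite{BM}. They approximate OPF on networks of bounded treewidth by linear programs of size polynomial in $1/\eps$, with a tolerance on both constraints and cost. We know of no earlier improvement of the exponent $5$ on trees. Relative to \cite{BM,DCVVM}, our technical contributions are these.
\begin{enumerate}
\item We separate the nonlinear line equations from the linear bus equations, which become convolutions. We then approximate each convolution so that only the smaller subtree is charged for the error. This keeps the running time nearly linear in $n$ on deep trees.
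\item We show that voltage contributes a full power of $1/\eps$ to the hardness of the problem, in addition to active and reactive power.
\end{enumerate}

Several of our tools are known. Fast convolution was used for message passing under sum constraints in \cite{TSZAF}. Approximation by scaling goes back to Zwick \cite{Zwick}, and it was combined with heavy paths for tree sparsity in \cite{BIS}. Lemma~\ref{lem:onesided} adapts to convolution a matrix algorithm of Vassilevska Williams and Xu \cite[Theorem 1.2]{VX}; see also \cite{Kos}. The lower bound uses Behrend's convexity argument \cite{Beh} to enforce consistency, following the reduction of Abboud et al.\ \cite{ABHS} for Subset Sum.

Section~\ref{sec:back} states the problem and the results that we quote. Section~\ref{sec:model} builds the discrete model. Section~\ref{sec:alg} presents the algorithm and its guarantees, and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conc} lists open questions. The longer proofs are in the Appendix.

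\section{Background}\label{sec:back}

We write $\|\cdot\|$ for the maximum norm. Constants in $O(\cdot)$ may depend on the number $M$ introduced below, and $\Ot(\cdot)$ also hides powers of $\log n$, $\log(1/\eps)$ and $\log(1/\delta)$. Upper bounds count arithmetic operations and comparisons. We round to an integer only numbers whose magnitude is polynomial in the stated parameters.

\subsection{Branch flow equations on a tree}

The buses are $0,\dots,n$, and the root $0$ is the substation. Bus $i$ has the set of children $\Ch(i)$. A bus $k\ge1$ is joined to its parent $\Par(k)$ by a line with resistance $r_k$ and reactance $x_k$. The depth $D$ is the largest number of buses on a path from the root to a leaf.

The state of bus $k$ is $\beta_k=(v_k,S_k)$. Here $v_k$ is the squared voltage magnitude, and $S_k=(P_k,Q_k)$ is the power sent towards the parent. The line transforms this state by the map
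\[
\Phi_k(v,P,Q)=\bigl(v-2(r_kP+x_kQ)+(r_k^2+x_k^2)\ell,\;\;P-r_k\ell,\;\;Q-x_k\ell\bigr),
\qquad \ell=\frac{P^2+Q^2}{v}.
\]
For any triple, the superscript $v$ selects the first coordinate and the superscript $S$ selects the other two. With injections $s_i\in\R^2$, the branch flow equations \cite{BW} are
\begin{equation}\label{eq:pf}
v_{\Par(k)}=\Phi_k^v(\beta_k)\quad(k\ge1),\qquad
S_i=s_i+\sum_{k\in\Ch(i)}\Phi_k^S(\beta_k)\quad(i\ge0).
\end{equation}

\subsection{The OPF problem}

The voltage and flow limits of bus $k\ge1$ form a closed box $\X_k\subset\R^3$, and $\X_0=\{(v^{\rm ref},0,0)\}$. The problem is
\begin{equation}\label{eq:opf}
\OPT=\min\Bigl\{\sum_{i=0}^n c_i(s_i)\;:\;\eqref{eq:pf},\ \ \beta_i\in\X_i,\ \ s_i\in\Inj_i\ \ (0\le i\le n)\Bigr\},
\end{equation}
with $\OPT=\infty$ if it is infeasible. Fix an integer $M\ge1$.

\begin{assumption}\label{as:cost}
Each $\Inj_i$ is a nonempty union of at most $M$ closed axis-parallel boxes, called \emph{pieces}. A piece may be a segment or a point. Each piece carries an affine function, and $c_i(s)$ is the least value at $s$ among the pieces containing $s$.
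\end{assumption}

\begin{assumption}\label{as:bound}
The tree has maximum degree at most three. For $k\ge1$ we have $\X_k\subseteq[1/M,M]\times[-M,M]^2$ and $r_k^2+x_k^2\le M^2$. Finally, $0<v^{\rm ref}\le M$ and $\Inj_i\subseteq[-M,M]^2$ for all $i$.
\end{assumption}

These are the hypotheses of \cite[Theorem 2]{DCVVM} with two changes. We drop the requirement that pieces have width at most $1/M$. We add the last sentence of Assumption~\ref{as:bound}, which loses nothing. Indeed, \eqref{eq:pf} and the other bounds limit $v_0$ and all feasible injections in terms of $M$, so one can clip the sets $\Inj_i$ and enlarge $M$.

Let $\cm_i=\min_{\Inj_i}c_i$ and $\Cmin=\sum_i\cm_i$. This is the optimal cost when the network is ignored.

\begin{definition}
A point $(\beta,s)$ is \emph{weakly $\eps$-feasible} if each equation in \eqref{eq:pf} holds up to $\eps$, each $\beta_i$ is within $\eps$ of $\X_i$, and each $s_i$ is within $\eps$ of $\Inj_i$. It is \emph{$\eps$-feasible} if in addition $\beta_i\in\X_i$ and $s_i\in\Inj_i$ for all $i$.
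\end{definition}

The approximation guarantee stated in \cite{DCVVM} is weak $O(\eps)$-feasibility.

\subsection{Min-plus convolution}

A \emph{table of size $N$} is a function $f:\Z^2\to\R\cup\{\infty\}$ that is infinite outside a given square of $N\ge2$ lattice points. The convolution of two tables is
\[
(f\oplus g)(z)=\min_{x+y=z}\,f(x)+g(y).
\]
If we pad the rows to twice their length and concatenate them, this becomes a convolution of sequences of length $O(N)$. We use three known results.

\begin{fact}\label{f:fft}
If all finite entries of $f$ and $g$ lie in $\{0,\dots,K-1\}$, then $f\oplus g$ can be computed in time $O(NK\log N)$.
\end{fact}
For $K<N$, multiply the polynomials $\sum_xT^{2Kx+f(x)}$ and $\sum_yT^{2Ky+g(y)}$ by the fast Fourier transform, where the sums run over the finite entries of the two sequences. For $K\ge N$, use the definition.

\begin{fact}[{\cite[Theorem 2]{AVW}}]\label{f:avw}
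The $(\min,+)$-product of two real $t\times t$ matrices can be computed by a Las Vegas algorithm in expected time $O(t^{2.998})$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{KLM}}]\label{f:klm}
For each $N$ there is a decision tree of depth $O(N\log^2N)$ that sorts all pairwise sums of two real sequences of length $N$. Each query asks for the sign of a signed sum of at most eight entries.
\end{fact}

\section{OPF as a Convolutional Graphical Model}\label{sec:model}

In \cite{DCVVM}, one factor describes a bus together with the lines to its children. We use one factor for each line and another for each bus. A line factor is nonlinear, but it links each input to only $O(1)$ outputs. A bus factor has many admissible configurations, but it depends on the flows only through a signed sum.

Let $L=L(M)$ be a positive integer that bounds $\|\Phi_k\|$ and the Lipschitz constant of $\Phi_k$ on $[1/M,M]\times[-M,M]^2$, for all $k$. Put
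\[
h=\frac{\eps}{6L+14},\qquad [y]=\lfloor y/h\rfloor\quad\text{(coordinatewise)}.
\]
Let $\Lambda_i$ be the set of $a\in\Z^3$ for which the cube $ha+[0,h]^3$ meets $\X_i$, and fix a point $\beta_i(a)$ in this intersection. For $e\in\Z^2$ define
\begin{equation}\label{eq:w}
w_i(e)=\min\{c_i(s):s\in\Inj_i,\ \|s-he\|\le3h\},
\end{equation}
where an empty minimum is $\infty$. Each value and a minimizer can be found in time $O(1)$, by minimizing at most $M$ affine functions over boxes.

\begin{definition}
A \emph{labelling} consists of $a_i\in\Lambda_i$ for $i\ge0$ and $b_k\in\Z^3$ for $k\ge1$ such that
\begin{equation}\label{eq:line}
\bigl\|b_k-[\Phi_k(\beta_k(a_k))]\bigr\|\le L
\end{equation}
and $b_k^v=a_{\Par(k)}^v$ for all $k\ge1$. Its injection labels are $e_i=a_i^S-\sum_{k\in\Ch(i)}b_k^S$. For tables $\omega_0,\dots,\omega_n$, its \emph{$\omega$-weight} is $\sum_i\omega_i(e_i)$.
\end{definition}

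Thus $a_k$ and $b_k$ label the two ends of line $k$.

\begin{lemma}\label{lem:model}
The least $w$-weight of a labelling is at most $\OPT$. A labelling of finite $w$-weight yields, in time $O(n)$, an $(\eps/2)$-feasible point whose cost equals that weight.
\end{lemma}

\begin{proof}
Let $(\beta,s)$ be feasible, and set $a_i=[\beta_i]$ and $b_k=[\Phi_k(\beta_k)]$. Then $\|\beta_k-\beta_k(a_k)\|\le h$, so the images under $\Phi_k$ differ by at most $Lh$. Since $L$ is an integer, \eqref{eq:line} follows. The voltage labels agree by \eqref{eq:pf}. Also by \eqref{eq:pf}, each coordinate of $s_i/h-e_i$ is one fractional part minus at most three others. Hence $\|s_i-he_i\|\le3h$ and $w_i(e_i)\le c_i(s_i)$.

Conversely, given a labelling, take $\beta_i=\beta_i(a_i)\in\X_i$ and let $s_i\in\Inj_i$ attain $w_i(e_i)$. Then
\[
\|\beta_i-ha_i\|\le h,\qquad\|\Phi_k(\beta_k)-hb_k\|\le(L+1)h,\qquad\|s_i-he_i\|\le3h.
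\]
The voltage equations therefore hold up to $(L+2)h$. The balance equations hold up to $h+3h+3(L+1)h=\eps/2$.
\end{proof}

\section{Fast Algorithm based on Convolution}\label{sec:alg}

\subsection{Dynamic programming over voltage slices}

Algorithm~\ref{alg} takes weight tables $\omega_i$ that are infinite wherever $w_i$ is, and an operator $\Conv$ that computes or overestimates $\oplus$. Let $n_k$ be the number of buses in the subtree rooted at $k$. At each bus that has children, one child with largest $n_k$ is called \emph{heavy}, and the others are \emph{light}.

\begin{algorithm}[ht]
\caption{Forward pass}\label{alg}
\begin{algorithmic}[1]
\For{each bus $i$, children before parents}
 \For{each voltage label $v$ that occurs in $\Lambda_i$}
  \If{$i$ is a leaf}
   \State $F\gets$ the table with value $0$ at the origin and $\infty$ elsewhere
  \Else
   \State $F\gets\mu_k(v,\cdot)$, where $k$ is the heavy child
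  \EndIf
  \State $F\gets\Conv(F,\mu_k(v,\cdot))$ for each light child $k$ in turn
  \State $F\gets\Conv(F,\omega_i)$ \label{st:inj}
  \State $\kappa_i(v,S)\gets F(S)$ for all $S$ with $(v,S)\in\Lambda_i$
 \EndFor
 \If{$i\ge1$}
  \State $\mu_i(b)\gets\min\{\kappa_i(a):a\in\Lambda_i,\ (a,b)\text{ satisfies }\eqref{eq:line}\}$; store a minimizer \label{st:line}
 \EndIf
\EndFor
\State \Return $\kappa^*=\min_{a\in\Lambda_0}\kappa_0(a)$
\end{algorithmic}
\end{algorithm}

At the root, step~\ref{st:inj} is needed at only $O(1)$ points. There we evaluate $\oplus$ directly instead of calling $\Conv$.

\begin{lemma}\label{lem:dp}
Suppose $\Conv(f,g)\ge f\oplus g$ pointwise. Algorithm~\ref{alg} makes $O(1/\eps)$ calls to $\Conv$ per bus, on tables of size $N=O(\eps^{-2})$, and performs $O(n\eps^{-3})$ other operations. If $\kappa^*<\infty$, a labelling of $\omega$-weight at most $\kappa^*$ can be recovered in time $O(n\eps^{-2})$. If $\Conv=\oplus$, then $\kappa^*$ is the least $\omega$-weight.
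\end{lemma}

\begin{proof}
All labels with finite entries have norm $O(1/\eps)$. A bus makes at most three calls per voltage label. Step~\ref{st:line} visits $(2L+1)^3$ labels $b$ for each $a\in\Lambda_i$. This gives the operation counts.

To recover a labelling, start from a minimizer $a_0$. Given $a_i$, undo in reverse order the convolutions made for $v=a_i^v$. At output index $z$, scan for a pair $x+y=z$ minimizing $f(x)+g(y)$. This sum is at most the stored output. We obtain $e_i$ and labels $b_k$ with $\omega_i(e_i)+\sum_{k\in\Ch(i)}\mu_k(b_k)\le\kappa_i(a_i)$. The stored minimizers give $a_k$ with $\kappa_k(a_k)=\mu_k(b_k)$. Summing over the tree bounds the weight by $\kappa^*$.

If $\Conv=\oplus$, induction from the leaves shows that $\kappa_i(a)$ is the least weight of a labelling of the subtree of $i$ with $a_i=a$.
\end{proof}

\subsection{Implementation of the convolution operator}

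On a deep tree, the first operand of $\Conv$ accumulates the costs of many buses. Its range makes Fact~\ref{f:fft} expensive, and a relative error in it is compounded at every level. One cannot regroup the convolutions along a heavy path as in \cite{BIS}, because line maps and limits lie between them. We therefore use operators that depend essentially on the second operand alone.

\begin{lemma}\label{lem:onesided}
Suppose that the finite entries of $f$ are arbitrary integers and those of $g$ lie in $\{0,\dots,K-1\}$. Then $f\oplus g$ can be computed in time $O(N^{3/2}K^{1/2}\log N)$.
\end{lemma}

\begin{lemma}\label{lem:scale}
Let $0<\theta\le1$ and $U\ge2$, and suppose that the finite entries of $f$ and $g$ are integers in $[0,U]$. One can compute an integer table $H\ge f\oplus g$ with either of the following properties:
\begin{enumerate}
\item[(i)] $H(x+y)\le(1+\theta)(f(x)+g(y))$ for all $x,y$, in time $O(N\theta^{-1}\log N\log U)$;
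\item[(ii)] $H(x+y)\le f(x)+(1+\theta)g(y)$ for all $x,y$, in time $O(N^{3/2}\theta^{-1/2}\log N\log U)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:onesided} and~\ref{lem:scale}]
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Analysis of the algorithm}

Each algorithm below either correctly reports that \eqref{eq:opf} is infeasible or returns a point with the stated properties. The algorithms are deterministic unless we say otherwise.

\begin{theorem}[Approximate optimality for arbitrary costs]\label{thm:approx}
Let Assumptions~\ref{as:cost} and~\ref{as:bound} hold, and let $0<\eps<1$ and $0<\delta\le1$. There is an algorithm with the following properties.
\begin{enumerate}
\item \emph{Approximation guarantee:} the output $(\beta,s)$ is $\eps$-feasible.
\item \emph{Runtime bound:} the time is $\Ot\bigl(n\min\{D\eps^{-3}\delta^{-1},\ \eps^{-4}\delta^{-1/2}\}\bigr)$.
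\item \emph{Optimality guarantee:} $\sum_ic_i(s_i)\le\OPT+\delta(\OPT-\Cmin)$. For nonnegative costs this is at most $(1+\delta)\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\begin{theorem}[Super-optimality]\label{thm:super}
Let Assumptions~\ref{as:cost} and~\ref{as:bound} hold, and let $0<\eps<1$. In each of the following cases there is an algorithm whose output satisfies $\sum_ic_i(s_i)\le\OPT$.
\begin{enumerate}
\item[(a)] \emph{Convex costs.} Suppose each $c_i$ extends to a convex function, also written $c_i$, on the convex hull of $\Inj_i$. The time is
\[
\Ot\bigl(n\min\{\eps^{-9/2},\ D\eps^{-4}\}\bigr).
\]
The output is weakly $\eps$-feasible, each $\beta_i$ lies in $\X_i$, and each $s_i$ lies in the convex hull of $\Inj_i$.

\item[(b)] \emph{Costs of finite resolution.} Suppose we are given $\sigma>0$ and an integer $W\ge0$ such that at every bus $i\ge1$:
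\begin{itemize}
\item the minimum of each affine function over its piece is an integer multiple of $\sigma$;
\item each of its two slopes is zero or has absolute value at least $2\sigma/\eps$;
\item $c_i\le\cm_i+W\sigma$ on $\Inj_i$.
\end{itemize}
Then the output is $\eps$-feasible, and the time is
\[
O\bigl(n\min\{(W+1)^{1/2}\eps^{-4},\ (nW+1)\eps^{-3}\}\log(2/\eps)\bigr).
\]

\item[(c)] \emph{Arbitrary costs.} A Las Vegas algorithm returns an $\eps$-feasible point in expected time $O(n\eps^{-4.998})$. Given a precomputed decision tree that depends only on $M$ and $\eps$, deterministic time $O(n\eps^{-3}\log^2(2/\eps))$ suffices.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:super}.
\end{proof}

\begin{remark}
Part (a) pays for the cost error of Theorem~\ref{thm:approx} by moving each injection by at most $\eps/2$ towards the cheapest point of its set. A discrete injection can thereby leave its set. The theorem of \cite{DCVVM} allows this, although the algorithm given there does not use that freedom. Every cost on a two-point set has a convex extension, so part (a) applies to on/off loads with arbitrary prices.
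\end{remark}

\begin{remark}
Part (b) allows discontinuous costs and puts no extra condition on $c_0$. If $c_i=0$ for all $i\ge1$, then $W=0$ and the time is $O(n\eps^{-3}\log(2/\eps))$. If each piece at a bus $i\ge1$ has a constant integer cost in $[-M,M]$, take $\sigma=1$ and $W=2M$. These are the two rows of Table~\ref{tab} that refer to part (b). As a third example, suppose that $|c_i|\le M$, nonzero slopes are at least $1/M$ in absolute value, and the minima over the pieces are multiples of $\eps$. Then $\sigma=\eps/(2M)$ gives time $O(n\eps^{-9/2}\log(2/\eps))$.
\end{remark}

\section{A Lower Bound on the Exponent}\label{sec:lower}

SETH \cite{IP} asserts that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\gamma)\nu})$. In this section the inputs are rational and algorithms run on a word RAM. Factors polynomial in the bit length of the data may be ignored. For randomized algorithms, use the randomized form of SETH.

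\begin{theorem}\label{thm:lower}
Assume SETH, and let $C,\gamma>0$. No algorithm distinguishes, in time $O(n^C\eps^{-3+\gamma})$, feasible instances of \eqref{eq:opf} from instances with no weakly $\eps$-feasible point. This holds for instances that satisfy Assumptions~\ref{as:cost} and~\ref{as:bound} with $M=4$, have pieces of width at most $1/M$, and have zero costs, zero reactances and resistances in $\{0,1/4\}$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The algorithm of Theorem~\ref{thm:approx} makes this distinction. Under SETH, the best exponent of $1/\eps$ for fixed $\delta$ and polynomial dependence on $n$ is therefore exactly $3$.

The hard network has one branch for each clause of a formula, and each branch chooses an assignment that satisfies its clause. One third of the variables is encoded in the voltage of the branch. Branches that meet must share a voltage, so they agree on these variables. The other two thirds are encoded in active and reactive power, in such a way that conservation of power forces agreement. A branch also has to remember whether its clause is already satisfied. It carries this bit across its resistive line in the sign of $Q$, which does not affect the voltage.

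\section{Conclusions}\label{sec:conc}

For OPF on trees under Assumptions~\ref{as:cost} and~\ref{as:bound}, with a fixed relative cost error, we have lowered the exponent of the tolerance to $3$ and shown that this is optimal under SETH. We have also lowered the exponent for super-optimal solutions, substantially when the costs are convex or have coarse enough resolution. These are worst-case bounds, and we have not tested the algorithms numerically. Three questions remain.

(1) \emph{Arbitrary costs.} Can the exponent $4.998$ be reduced substantially without precomputation? By Lemma~\ref{lem:dp}, an $O(N^\alpha)$ algorithm for real $(\min,+)$-convolution would give the exponent $1+2\alpha$.

(2) \emph{Depth.} Can the factor $D$ be removed from the first bound in Theorem~\ref{thm:approx}?

(3) \emph{Convex costs.} With polynomial dependence on $n$ and assuming SETH, the best exponent for the guarantee of Theorem~\ref{thm:super}(a) lies between $3$ and $4$. We do not know its value.

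\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:onesided} and~\ref{lem:scale}}\label{app:conv}

\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
We follow the grouping argument of \cite{VX}. If $K\ge N$, evaluate the definition. Otherwise put $G=\lceil\sqrt{NK}\rceil\le N$. Sort the indices at which $f$ is finite by their values. Cut the list into $O(N/G)$ consecutive groups of at most $G$ indices. A group is \emph{narrow} if its largest and smallest values differ by less than $K$, and \emph{wide} otherwise.

For each narrow group, restrict $f$ to the group, subtract its minimum, convolve with $g$ by Fact~\ref{f:fft}, and add the minimum back. This gives the exact contribution of the group in time $O(NK\log N)$.

For each wide group $A$, apply Fact~\ref{f:fft} with all finite entries set to zero. This finds every $z$ such that $g(z-x)<\infty$ for some $x\in A$. Now fix $z$. If no wide group has this property, the wide groups contribute nothing. Otherwise let $A$ be the first that does, with witness $x$, and let $A'$ be the next wide group, if there is one. Any $x''$ in a wide group after $A'$ satisfies
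\[
f(x'')\ge\max_{A'}f\ge\min_{A'}f+K\ge f(x)+K>f(x)+g(z-x).
\]
Since $g\ge0$, such an $x''$ is not a minimizer. It therefore suffices to scan $A$ and $A'$.

The total time is $O((N/G)NK\log N+NG)=O(N^{3/2}K^{1/2}\log N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
For each $R\in\{1,2,4,\dots\}$ with $R\le2U$, let $\rho=\lceil\theta R/4\rceil$. Replace the entries of $g$ that exceed $R$ by $\infty$. In case (i), do the same for $f$. Round all remaining entries of both tables up to multiples of $\rho$, and let $H_R$ be the exact convolution of the results.

After division by $\rho$, a truncated table has entries at most $4/\theta+1$. So $H_R$ can be computed by Fact~\ref{f:fft} in case (i) and by Lemma~\ref{lem:onesided} in case (ii), with $K=O(1/\theta)$. Put $H=\min_RH_R$. Entries were only increased, so $H\ge f\oplus g$.

Fix $x,y$ with finite entries. Let $q=\max\{f(x),g(y)\}$ in case (i) and $q=g(y)$ in case (ii). Take the least $R$ with $R\ge q$. Neither entry is removed at this scale. If $R=1$, then $\rho=1$ and nothing is rounded. Otherwise $R<2q$, and rounding the two integers adds at most $2(\rho-1)<\theta R/2<\theta q$. Both bounds follow.
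\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Let $\bar w_i=w_i-\cm_i\ge0$, and let $\Delta$ be the least $\bar w$-weight of a labelling. By Lemma~\ref{lem:model}, $\Delta\le\OPT-\Cmin$, and it suffices to find a labelling of $\bar w$-weight at most $(1+\delta)\Delta$.

\paragraph{Step 1: the scale of $\Delta$.}
Let $\tau$ be the least value of $\max_i\bar w_i(e_i)$ over all labellings. To test whether $\tau\le\tau'$, set $\omega_i=0$ where $\bar w_i\le\tau'$ and $\omega_i=\infty$ elsewhere, and run Algorithm~\ref{alg} using Fact~\ref{f:fft} with $K=1$. Binary search over the $O(n\eps^{-2})$ finite entries of the tables $\bar w_i$ finds $\tau$ in time $\Ot(n\eps^{-3})$.

If $\tau=\infty$, then \eqref{eq:opf} is infeasible by Lemma~\ref{lem:model}. If $\tau=0$, the test returns a labelling of $\bar w$-weight zero. In the remaining case, $0<\tau\le\Delta\le(n+1)\tau$.

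\paragraph{Step 2: integer weights.}
Put $u=\delta\tau/(2(n+1))$. Let $\omega_i=\lfloor\bar w_i/u\rfloor$ where $\bar w_i\le(n+1)\tau$, and $\omega_i=\infty$ elsewhere. The finite entries are integers in $[0,2(n+1)^2/\delta]$. A labelling that attains $\Delta$ has $\omega$-weight at most $\Delta/u$. Fix such a labelling, with injection labels $e_j$.

\paragraph{Step 3: propagation of errors.}
Run Algorithm~\ref{alg} with operator (i) or operator (ii) of Lemma~\ref{lem:scale}, whichever gives the smaller time bound below. Each table in the forward pass includes the weights of some set $J$ of buses. The fixed labelling selects the entries $\kappa_i(a_i)$ and $\mu_k(b_k)$. In each table $F$ computed for $v=a_i^v$, it selects the entry indexed by the sum of the flow and injection labels included so far.

We claim that every selected entry is at most
\begin{equation}\label{eq:ind}
\sum_{j\in J}(1+\theta)^{t_j}\omega_j(e_j).
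\end{equation}
For operator (i), $t_j$ counts the calls leading to the table in which $j$ was included in either operand. For operator (ii), it counts only those in which $j$ was included in the second operand. The claim follows by induction over the steps of the algorithm. A call to $\Conv$ preserves it by Lemma~\ref{lem:scale}, as does the exact convolution at the root. Step~\ref{st:line} preserves it because $\mu_k(b_k)\le\kappa_k(a_k)$.

For operator (i) we have $t_j\le t^*:=3D$. For operator (ii), bus $j$ is in the second operand once when $\omega_j$ is added, and once for each light child on the path from $j$ to the root. A light child $k$ satisfies $n_{\Par(k)}\ge2n_k$. Hence in this case $t_j\le t^*:=1+\lceil\log_2(n+1)\rceil$.

Choose $\theta=\delta/(4t^*)$, so that $(1+\theta)^{t^*}\le\exp(\delta/4)\le1+\delta/2$. Then \eqref{eq:ind} gives $\kappa^*\le(1+\delta/2)\Delta/u$. The labelling recovered by Lemma~\ref{lem:dp} has $\bar w$-weight at most
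\[
u\kappa^*+(n+1)u\le(1+\delta/2)\Delta+\delta\tau/2\le(1+\delta)\Delta.
\]

\paragraph{Step 4: running time.}
A finite output entry of $\Conv$ has at least one pair of finite input entries, since $\Conv\ge\oplus$. The induction of Step 3 therefore bounds every finite entry of every table by \eqref{eq:ind}, with $\omega_j(e_j)$ replaced by the largest finite entry of $\omega_j$. So Lemma~\ref{lem:scale} applies with $U=4(n+1)^3/\delta$.

There are $O(n/\eps)$ calls with $N=O(\eps^{-2})$. They take time $\Ot(nD\eps^{-3}\delta^{-1})$ with operator (i) and $\Ot(n\eps^{-4}\delta^{-1/2})$ with operator (ii). \qed

\subsection{Proof of Theorem~\ref{thm:super}}\label{app:super}

\paragraph{Part (a).}
Apply Theorem~\ref{thm:approx} with tolerance $\eps/2$ and $\delta=\eps/(4M)$. This takes the stated time. Let $(\beta,s)$ be the output, let $s_i^\circ$ minimize $c_i$ over $\Inj_i$, and put
\[
s_i'=(1-\delta)s_i+\delta s_i^\circ.
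\]
Then $s_i'$ lies in the convex hull of $\Inj_i$, and $\|s_i'-s_i\|\le2M\delta=\eps/2$. So $(\beta,s')$ is weakly $\eps$-feasible. If $\OPT=\infty$, the cost bound is trivial. Otherwise convexity gives
\[
\sum_ic_i(s_i')-\Cmin\le(1-\delta)\Bigl(\sum_ic_i(s_i)-\Cmin\Bigr)\le(1-\delta)(1+\delta)(\OPT-\Cmin)\le\OPT-\Cmin.
\]

\paragraph{Part (b).}
Put $\omega_0=w_0/\sigma$ and $\omega_i=\lfloor(w_i-\cm_i)/\sigma\rfloor$ for $i\ge1$. Run Algorithm~\ref{alg} with exact convolution. If $\kappa^*=\infty$, the problem is infeasible by Lemma~\ref{lem:model}. Otherwise take the recovered labelling, and let $\tau_i=\cm_i+\sigma\omega_i(e_i)$ for $i\ge1$. Since $\cm_i$ is a multiple of $\sigma$, the number $\tau_i$ is $w_i(e_i)$ rounded down to a multiple of $\sigma$. The labelling is optimal for the rounded weights, so Lemma~\ref{lem:model} gives
\[
w_0(e_0)+\sum_{i\ge1}\tau_i\le\OPT.
\]

Let $(\beta,s)$ be the $(\eps/2)$-feasible point obtained from this labelling. We lower the cost at each bus $i\ge1$ to at most $\tau_i$. Choose a piece containing $s_i$ whose affine function has the value $c_i(s_i)=w_i(e_i)$ there. Move each coordinate of $s_i$ with nonzero slope downhill by $\eps/2$, stopping early at the boundary of the piece.

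If some coordinate moves the full distance, the value drops by at least $\sigma$ and ends below $\tau_i$. Otherwise we reach the minimum over the piece. That minimum is a multiple of $\sigma$ and is at most $w_i(e_i)$, so it is at most $\tau_i$. The new injection stays in the piece, where $c_i$ is at most the affine function. The new point is therefore $\eps$-feasible and super-optimal.

It remains to bound the time. The real table $\omega_0$ enters only the convolution that is evaluated directly. All operands of $\Conv$ have integer entries in $[0,nW]$, so Fact~\ref{f:fft} gives the second bound.

For the first bound, use Lemma~\ref{lem:onesided}. The second operand has entries at most $W$ if it is $\omega_i$, and at most $n_kW$ if it comes from a light child $k$. The total time is
\[
O\Bigl(\eps^{-4}\log(2/\eps)\,(W+1)^{1/2}\Bigl(n+\sum_{k\text{ light}}\sqrt{n_k}\Bigr)\Bigr).
\]
A proper ancestor of a light child $k$ has a subtree of size at least $2n_k$. So the light children with $2^j\le n_k<2^{j+1}$ have disjoint subtrees, and there are at most $n/2^j$ of them. Hence $\sum_{k\text{ light}}\sqrt{n_k}\le\sum_{j\ge0}n2^{-j}2^{(j+1)/2}=O(n)$.

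\paragraph{Part (c).}
Run Algorithm~\ref{alg} with $\omega=w$ and exact convolution. Correctness follows from Lemmas~\ref{lem:model} and~\ref{lem:dp}. In each call, pass to sequences indexed by $0,\dots,N-1$ with $N=O(\eps^{-2})$, and represent $\infty$ by a sufficiently large finite number.

For the first bound we use the reduction to matrix products of \cite{Brem}. Let $t=\lceil\sqrt N\rceil$, and treat entries outside the index range as infinite. For $0\le p<2t$ and $0\le q<t$,
\[
(f\oplus g)(pt+q)=\min_{0\le j\le t}\ \min_{0\le l<t}\ f((p-j)t+l)+g(jt+q-l).
\]
For fixed $j$, the inner minimum is the $(p,q)$ entry of a $(\min,+)$-product of dimension at most $2t$. By Fact~\ref{f:avw}, a call takes expected time $O(t^{3.998})=O(\eps^{-3.998})$. There are $O(n/\eps)$ calls.

For the second bound, take the decision tree of Fact~\ref{f:klm}. At each leaf the order of all sums $f(x)+g(y)$ is known, so a minimizing pair for every output index can be stored there. A call then takes time $O(N\log^2N)$. \qed

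\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that such an algorithm exists. We may assume $C\ge1$ and $\gamma\le1$. Fix an integer $d\ge2(C+9)/\gamma$. Consider a CNF formula with $m\ge1$ clauses. After adding fewer than $3d$ unused variables, it has $3dt$ variables for some integer $t\ge1$. Put $B=2^t$. Write an assignment as $(\xi,y)$, where $\xi\in\{0,1\}^{dt}$, and $y\in\{0,\dots,B-1\}^{2d}$ represents $2d$ blocks of $t$ variables. A value of a bit or of a block \emph{satisfies} a clause if it makes one of its literals true.

\paragraph{Encoding in power.}
Let $R=mB$, let $|y|$ be the Euclidean norm, and define
\[
E(y)=\Bigl(\sum_{j=1}^dR^{j-1}y_j+R^d|y|^2,\ \ \sum_{j=1}^dR^{j-1}y_{d+j}\Bigr).
\]
Collecting the terms in $y_j$ gives $E(y)=\sum_{j=1}^{2d}E_j(y_j)$ with $E_j(y_j)\in\Z_{\ge0}^2$. We have $\|E(y)\|\le3dB^2R^d$. With
\[
\eta=\frac1{24\,dmB^2R^d},
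\]
it follows that $m\eta E(y)\in[0,1/8]^2$. Moreover,
\begin{equation}\label{eq:beh}
\sum_{c=1}^mE(y^c)=mE(y)\quad\Longrightarrow\quad y^1=\dots=y^m=y.
\end{equation}
To see this, note that $\sum_cy_j^c$ and $my_j$ are less than $R$. Comparing digits in base $R$ gives $\sum_cy^c=my$, and then $\sum_c|y^c|^2=m|y|^2$. Hence $\sum_c|y^c-y|^2=0$.

\paragraph{Encoding in voltage.}
Let $u(\xi)=\sum_{j=1}^{dt}2^{-j-1}\xi_j\in[0,1/2]$. A \emph{resistive} line has resistance $1/4$ and zero reactance. Its map $\Phi$ leaves $Q$ unchanged and satisfies
\begin{equation}\label{eq:phi}
\Phi(1,u,\pm\tfrac12)=\bigl(\varphi(u),\ u-\tfrac14u^2-\tfrac1{16},\ \pm\tfrac12\bigr),\qquad
\varphi(u)=\bigl(1-\tfrac u4\bigr)^2+\tfrac1{64}.
\end{equation}
On $[0,1/2]$ we have $\varphi'\le-7/16$. Distinct vectors $\xi$ give values of $u$ at least $B^{-d}/2$ apart. Therefore
\begin{equation}\label{eq:sep}
\xi\ne\xi'\quad\Longrightarrow\quad|\varphi(u(\xi))-\varphi(u(\xi'))|\ge\tfrac7{32}B^{-d}>\eta.
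\end{equation}

\paragraph{The network.}
All costs are zero. Unless we specify otherwise, lines have zero impedance, and the limits are $1/2\le v\le2$ and $|P|,|Q|\le2$. Let $I=[-1/2,1/2]\times\{0\}$, cut into four equal pieces. We list chains of buses in the direction of the root.

A \emph{selector} is built from a list of options $o\in\R^2$ whose first coordinates lie in $[-1/8,1/8]$. It is a chain with one bus for each option, with injection set $\{(0,0),\,o+(1,0)\}$. The chain ends with a bus that has the fixed injection $(-1,0)$ and the limit $|P|\le1/4$. An option is \emph{chosen} if its bus has a nonzero injection. If exactly one option $o$ is chosen, the selector adds $o$ to the flow.

For each clause $c$ we build a \emph{branch}, which is the following chain.
\begin{enumerate}
\item A leaf with the fixed injection $(0,-1/2)$.
\item For $j=1,\dots,dt$, a bus whose possible injections are $(2^{-j-1}\xi_j,\alpha)$ with $\xi_j,\alpha\in\{0,1\}$. The value $\alpha=1$ is allowed only if $\xi_j$ satisfies $c$. The last of these buses is the \emph{sender}. It has the limits $v=1$ and $|Q|\le1/2$, and the line to its parent is resistive.
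\item The \emph{receiver}, with injection set $I$ and the limit $P=0$.
\item For $j=1,\dots,2d$, a selector with options $\eta E_j(y_j)+(0,\alpha)$, where $0\le y_j<B$ and $\alpha\in\{0,1\}$. The value $\alpha=1$ is allowed only if $y_j$ satisfies $c$.
\item A bus with the fixed injection $(0,-1/2)$ and the limit $|Q|\le1/4$.
\end{enumerate}
We call a choice with $\alpha=1$ a \emph{claim}. The branches are attached to a \emph{trunk}, which is the following chain.
\begin{enumerate}
\item A sequence of $m$ buses with zero injection. The $c$-th is also the parent of the last bus of branch $c$. The $m$-th has the limit $|P|\le1/4$.
\item For $j=1,\dots,2d$, a selector with options $-m\eta E_j(y_j)$, where $0\le y_j<B$. The last bus of the last selector has the limits $P=Q=0$.
\item The \emph{regulator}, with injection set $I$, joined to the substation by a resistive line.
\end{enumerate}
The substation has $v^{\rm ref}=1$ and $\Inj_0=I$.

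The network has all the properties listed in the theorem, and $n=O(mdB)$. Set $\eps=\eta/(K_0n)$, where $K_0$ is a sufficiently large absolute constant.

\paragraph{A satisfying assignment gives a feasible point.}
Let $(\xi,y)$ satisfy the formula, and put $u=u(\xi)$. Use this assignment in every branch, with exactly one claim per branch and exactly one option per selector. Use $y$ in the trunk. Set $v=1$ at the senders, below them, and at the substation. Set $v=\varphi(u)\in[1/2,2]$ at all other buses.

Each sender has the state $(1,u,\pm1/2)$. By \eqref{eq:phi}, the voltage equation of its line holds, and the active power arriving at the receiver lies in $[-1/16,3/8]$. The receiver cancels it with an injection from $I$. Each branch then delivers $\eta E(y)$, and the trunk selectors reduce the total $m\eta E(y)$ to zero.

The active flow lies in $[0,1/8]$ at the end of every selector and at the $m$-th trunk bus. Inside a selector it lies in $[0,9/8]$. The reactive flow lies in $[-1/2,5/8]$ everywhere and in $[0,1/8]$ at the end of each branch. So the limits hold at all these buses.

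Finally, let $V=\sqrt{\varphi(u)}\in[7/8,65/64]$. The regulator injects $(4V(V-1),0)\in I$. Direct substitution gives
\[
\Phi\bigl(V^2,\,4V(V-1),\,0\bigr)=\bigl(1,\,4(V-1),\,0\bigr).
\]
The substation balances this flow with $(4(1-V),0)\in I$. All constraints of \eqref{eq:opf} hold exactly.

\paragraph{A weakly $\eps$-feasible point gives a satisfying assignment.}
Replace each injection by a nearest point of its set. The balance equations then hold up to $2\eps$. Write $\approx$ for equality up to an absolute constant times $n\eps$. Every flow error below is a sum of residuals and limit violations to which each bus contributes $O(\eps)$, so it is of this order. Choose $K_0$ so that all the errors below are less than $\eta/2$. Note that $\eta/2<1/8$.

In branch $c$, the injections up to the sender specify a vector $\xi^c$ and a number $\alpha^c$ of claims. The state of the sender is $\approx(1,u(\xi^c),\alpha^c-1/2)$, and its limit on $Q$ forces $\alpha^c\in\{0,1\}$. By \eqref{eq:phi} and the Lipschitz property of $\Phi$, the receiver has voltage $\approx\varphi(u(\xi^c))$. Its flow is $\approx(0,\alpha^c-1/2)$.

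Consider any selector, in a branch or in the trunk. The active flows entering and leaving it are at most $1/4+\eps$ in absolute value, so they differ by at most $1/2+2\eps$. If no option is chosen, its active injections sum to $-1$. If two or more are chosen, they sum to at least $2\cdot\frac78-1=\frac34$. So exactly one option is chosen.

The selectors of branch $c$ thus specify a vector $y^c$. If the branch makes $A^c$ claims in total, its last bus has flow $\approx\eta E(y^c)+(0,A^c-1)$. The limit $|Q|\le1/4$ forces $A^c=1$. Hence $(\xi^c,y^c)$ satisfies clause $c$.

All receivers are joined by lines of zero impedance, so their voltages agree up to $n\eps$. By \eqref{eq:sep}, all the vectors $\xi^c$ are equal. The trunk selectors specify a vector $y$, and the limits $P=Q=0$ give
\[
\eta\Bigl(\sum_{c=1}^mE(y^c)-mE(y)\Bigr)\approx0.
\]
The vector in parentheses has integer coordinates, so it is zero. By \eqref{eq:beh}, every $y^c$ equals $y$. A single assignment therefore satisfies all the clauses.

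\paragraph{Running time.}
We have $1/\eps=O(d^2m^{d+2}B^{d+3})$, and the data have bit length polynomial in the size of the formula. Up to factors polynomial in that size, building the network and running the assumed algorithm takes time
\[
B^{\,C+(d+3)(3-\gamma)}\le B^{\,3d-\gamma d/2}=2^{(1-\gamma/6)\,3dt}.
\]
This solves $k$-SAT on $\nu$ variables in time $2^{(1-\gamma/6)\nu}\nu^{O(1)}$ for every fixed $k$, which contradicts SETH. \qed

\end{document}
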